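# Compress and Center: A Short Consistency Proof for Compress and Control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Veness et al. (2015): the Compress and Control value estimate inherits both consistency and an $n^{-1/2}$ rate from its density models. The proof has two steps. The first writes down the stationary distribution being learnt, without establishing any ergodic property of the augmented Markov chain that defines it. The second centers the returns at the estimated value, which removes the random denominator from Bayes rule and yields an error bound valid for every history. Both parts of the theorem then follow from a union bound. Aperiodicity turns out to be unnecessary.

## 1 Introduction

Density models and compressors can be used to evaluate policies. The Compress and Control (CNC) method of Veness et al. (2015) learns one model of returns given actions and another of states given returns and actions, and combines them by Bayes rule. Return prediction has since been studied in general environments by Kim and Lee (2026). The main guarantee for CNC, Theorem 1 of Veness et al., says that the value estimate converges when the two models do, and that an $n^{-1/2}$ rate with sub-Gaussian tails carries over.

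It helps to separate two tasks that a proof must carry out. The first is to *identify the target* of the models. Veness et al. regard this as their main technical component. They augment the underlying chain twice, first with rewards and then with a sliding window, and use one lemma per augmentation to carry along irreducibility, aperiodicity and positive recurrence.

The second task is to *control a quotient*. Continuity suffices for consistency. The rate, however, is asserted at every confidence level, and the estimated denominator can be arbitrarily small. The usual treatment bounds the numerator and denominator separately and then deals with the event that the denominator is small.

Our contribution is to reduce each task to one observation. For the first, a sliding window is completely overwritten after finitely many steps, and this determines its stationary distribution. For the second, a weighted sum of deviations from the weighted mean is zero, however small the weights are.

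Both ingredients have precedents. The stationary distribution of a sliding window, or *snake*, chain is a textbook exercise (Brémaud 1999). The centering step rearranges a decomposition familiar from particle filtering and self-normalized importance sampling (Crisan and Doucet 2002; Agapiou et al. 2017), and Sprungk (2020, Theorem 8) gives closely related bounds for perturbed posteriors. We prove both steps in full.

The arXiv version of Veness et al. states its results without proofs. We have not seen those proofs and know of no others, so our comparison is with the route that paper lays out, completed in the usual way.

## 2 Background

We first fix notation and then recall the estimator.

### 2.1 Markov Decision Processes

As in Veness et al., the state space $\mathcal S$, action space $\mathcal A$ and reward set $\mathcal R\subset\mathbb R$ are finite. A stationary policy $\pi$ and a transition kernel $\mu$ generate
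$$A_t\sim\pi(\cdot\mid S_{t-1}),\qquad (S_t,R_t)\sim\mu(\cdot\mid S_{t-1},A_t).$$
The $m$-horizon return $Z_t:=R_t+\dots+R_{t+m-1}$ takes values in a finite set $\mathcal Z$. Let $\eta(z\mid s,a)$ be the probability of return $z$ when the agent starts in $s$, takes $a$, and then follows $\pi$. The action-value function is
$$Q^\pi(s,a):=\sum_{z\in\mathcal Z}z\,\eta(z\mid s,a).$$

The states form a Markov chain with transition matrix $P(s,s'):=\sum_{a,r}\pi(a\mid s)\,\mu(s',r\mid s,a)$. Veness et al. assume that the chain $(A_t,S_t)$ is irreducible, essentially aperiodic and positive recurrent (IR+EA+PR). We use only the consequence, obtained by forgetting the actions, that $P$ is irreducible. (Any state absent from their chain has stationary probability zero and is discarded.)

The main proof relies on one standard fact: *an irreducible stochastic matrix on a finite set has a unique stationary distribution, and all its entries are positive* (Levin and Peres 2017, Section 1.5). We write $d$ for the stationary distribution of $P$.

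### 2.2 Compression-based Policy Evaluation

Let $Y_t:=(A_t,S_t,R_t)$. The snake chain is the sequence of windows $W_t:=(Y_t,\dots,Y_{t+m})$. Its transition matrix $T$ deletes the first triple and appends a new one, drawn using $\pi$ and $\mu$ from the last state in the window.

Draw a window $(A'_i,S'_i,R'_i)_{i=0}^m$ from the stationary distribution of $T$, which Lemma 1 shows to exist and be unique. The target distribution $\nu$ is the law of the state-action-return triple
$$(S'_0,\;A'_1,\;R'_1+\dots+R'_m).$$

CNC trains two models on the triples $(S_{i-1},A_i,Z_i)$, $i\le n$. Their predictions $\rho_S^n(s\mid z,a)$ and $\rho_Z^n(z\mid a)$ estimate $\nu(s\mid z,a)$ and $\nu(z\mid a)$. We require these predictions to lie in $[0,1]$, but they need not be normalized. The value estimate is
$$\hat Q_n^\pi(s,a):=\frac{\sum_z z\,\rho_S^n(s\mid z,a)\,\rho_Z^n(z\mid a)}{\sum_z\rho_S^n(s\mid z,a)\,\rho_Z^n(z\mid a)},\tag{1}$$
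with any fixed default value when the denominator vanishes. Fix an interval of length $\Delta>0$ that contains $\mathcal Z$ and the default. It then always contains $\hat Q_n^\pi(s,a)$.

Rates are measured in the same sense as in Veness et al.

**Definition 1.** We write $f_n\in O_{\mathbb P}(n^{-1/2})$ if there is a $c>0$ such that, for all $n\ge1$ and $\delta\in(0,1]$,
$$\mathbb P\Big[\,|f_n|\le\sqrt{\tfrac cn\ln\tfrac2\delta}\,\Big]\ge1-\delta .$$

All errors considered below are bounded, so indexing them by the elapsed time $n+m$ instead of $n$ would change only $c$.

## 3 Compression and Centering

We now prove the theorem.

### 3.1 Overview

Lemma 1 gives a formula for $\nu$. Lemma 2 uses it to bound the value error by a fixed linear combination of the model errors. Since that bound holds for every history, it does not matter how the two models depend on each other or on the data.

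### 3.2 The Stationary Distribution

**Lemma 1.** *If $P$ is irreducible, then $T$ has exactly one stationary distribution, and*
$$\nu(s,a,z)=d(s)\,\pi(a\mid s)\,\eta(z\mid s,a).\tag{2}$$

*Proof.* Let $L$ be the law of $W_1$ when $S_0\sim d$. Then $S_1\sim d$, so $W_2$ also has law $L$, and $L$ is stationary.

Let $\xi$ be any stationary distribution of $T$. The last state of the window moves according to $P$, so under $\xi$ it has law $d$. After $m+1$ transitions, the window consists entirely of new triples generated from that state. Hence $\xi=\xi T^{m+1}=L$.

Thus $\nu$ is the law of $(S_1,A_2,Z_2)$ when $S_1\sim d$, which is (2). $\square$

In particular, $\nu(s,a)>0$ exactly when $\pi(a\mid s)>0$. Veness et al. assume this implicitly when they condition on $(s,a)$ in their Equations 2 and 3. We state it explicitly, and Section 4.2 shows that the theorem is false without it.

### 3.3 Analysis

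Fix $s$ and $a$ with $\pi(a\mid s)>0$. Abbreviate $Q:=Q^\pi(s,a)$ and $\hat Q:=\hat Q_n^\pi(s,a)$, and let
$$u_z:=\nu(s\mid z,a),\quad v_z:=\nu(z\mid a),\quad \hat u_z:=\rho_S^n(s\mid z,a),\quad \hat v_z:=\rho_Z^n(z\mid a).$$
When $v_z=0$ the conditional probability $u_z$ is undefined. We then set it to zero, and require no convergence of $\hat u_z$.

**Lemma 2.** *If $P$ is irreducible, then for every $n$ and every history,*
$$\nu(s\mid a)\,|\hat Q-Q|\;\le\;\Delta\sum_z|\hat u_z\hat v_z-u_zv_z|\;\le\;\Delta\sum_z\big(|\hat v_z-v_z|+v_z|\hat u_z-u_z|\big).\tag{3}$$

*Proof.* By (2), $u_zv_z=\nu(s\mid a)\,\eta(z\mid s,a)$. This and (1) give, respectively,
$$\sum_z(z-\hat Q)\,u_zv_z=\nu(s\mid a)\,(Q-\hat Q),\qquad \sum_z(z-\hat Q)\,\hat u_z\hat v_z=0 .$$
The second identity also holds when the denominator of (1) vanishes, as every term is then zero. Subtracting and using $|z-\hat Q|\le\Delta$ proves the first inequality. The second follows from $\hat u_z\hat v_z-u_zv_z=\hat u_z(\hat v_z-v_z)+v_z(\hat u_z-u_z)$ and $0\le\hat u_z\le1$. $\square$

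We can now prove Theorem 1 of Veness et al., with its assumption on the chain weakened.

**Theorem 1.** *Consider a finite MDP with horizon $m$ and a stationary policy $\pi$ for which $P$ is irreducible, as it is under (IR+EA+PR). Let $\pi(a\mid s)>0$, and consider the model errors*
$$|\rho_Z^n(z\mid a)-\nu(z\mid a)|\ \text{ for } z\in\mathcal Z,\qquad |\rho_S^n(s\mid z,a)-\nu(s\mid z,a)|\ \text{ for } \nu(z\mid a)>0 .$$

1. *If each model error tends to zero in probability, then $\mathbb P\big[\,|\hat Q_n^\pi(s,a)-Q^\pi(s,a)|\ge\epsilon\,\big]\to0$ for every $\epsilon>0$.*
2. *If each model error is in $O_{\mathbb P}(n^{-1/2})$, then so is $|\hat Q_n^\pi(s,a)-Q^\pi(s,a)|$.*

*Proof.* There are at most $K:=2|\mathcal Z|$ model errors. Let $E_n$ be the largest. By Lemma 2,
$$|\hat Q-Q|\le CE_n,\qquad C:=K\Delta/\nu(s\mid a).$$
In case 1, a union bound gives $\mathbb P[E_n\ge\epsilon/C]\to0$, as required.

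In case 2, let $c$ be the largest of the constants supplied by Definition 1, and apply that definition to each error with $\delta/K$ in place of $\delta$. By a union bound, with probability at least $1-\delta$,
$$|\hat Q-Q|\le C\sqrt{\frac cn\ln\frac{2K}\delta}\le\sqrt{\frac{C^2Kc}{n}\ln\frac2\delta},$$
where the last step uses $K\le2^{K-1}\le(2/\delta)^{K-1}$. $\square$

## 4 Examples

The proof of the main theorem is now complete. This section gives two examples that clarify its hypotheses.

### 4.1 Frequency Estimators

Veness et al. also use their augmentation lemmas to justify the convergence of empirical frequencies to $\nu$. One might therefore suspect that the lemmas are needed again when the hypotheses of Theorem 1 are checked for a concrete model. They are not needed for the frequency estimator, the subject of their Theorem 2.

**Theorem 2.** *Let $P$ be irreducible. Let $\rho_S^n$ and $\rho_Z^n$ be the empirical conditional frequencies of the first $n$ triples, with any value in $[0,1]$ when the conditioning event has not yet occurred. Then, from any initial state, every model error in Theorem 1 is in $O_{\mathbb P}(n^{-1/2})$.*

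The proof is in the appendix.

### 4.2 Actions That Are Never Taken

Let $\mathcal S=\{0,1\}$, $\mathcal A=\{a,b\}$ and $m=1$, and let the next state always be uniform. The policy takes $b$ in state 0 and a uniform action in state 1. Action $b$ pays 1. Action $a$ pays 0 in state 1 and $\theta\in\{0,1\}$ in state 0.

The chain $(A_t,S_t)$ is (IR+EA+PR) on all of $\mathcal A\times\mathcal S$, and the frequency estimators are consistent by Theorem 2. Yet $Q^\pi(0,a)=\theta$, while the law of the data does not depend on $\theta$. No estimator of $Q^\pi(0,a)$ can be consistent for both values of $\theta$, so the condition $\pi(a\mid s)>0$ cannot be dropped.

## 5 Discussion and Limitations

Lemma 2 assumes no convergence, so it also applies to misspecified models. Suppose both models are normalized, and fix an action with $\nu(a)>0$. Let
$$D_a:=\sum_{s,z}\nu(s,z\mid a)\ln\frac{\nu(s,z\mid a)}{\rho_S^n(s\mid z,a)\,\rho_Z^n(z\mid a)}$$
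be the expected excess code length, in nats, of a return-state pair. The first inequality of (3) is trivial when $\nu(s\mid a)=0$, so we may sum it over all states. Pinsker's inequality $\|p-q\|_1\le\sqrt{2\,\mathrm{KL}(p\|q)}$ (Cover and Thomas 1991) then gives
$$\sum_s\nu(s\mid a)\,\big|\hat Q_n^\pi(s,a)-Q^\pi(s,a)\big|\le\Delta\sqrt{2D_a}.$$
Good compression therefore implies accurate values on average, with no factor of $|\mathcal S|$ or $|\mathcal Z|$.

The pointwise bound is weaker at rarely visited states, since it carries the factor $1/\nu(s\mid a)$. Also, like the original, Theorem 1 takes the convergence of the models as a hypothesis. We have checked it only for frequency estimators, and do not revisit the separate result of Veness et al. on Context Tree Weighting.

## 6 Closing Remarks

The consistency and rate of CNC follow from a product formula for the target distribution and the difference of two centered sums. The stationarity of the policy enters the main proof only through that formula. For on-policy control, where the policy changes over time, the remaining difficulty is to show that the models track a moving target.

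## Appendix: Proof of Theorem 2

We combine the Poisson equation method of Glynn and Ormoneit (2002) with Hoeffding's (1963) device of splitting a sum into residue classes. Moulos (2020) gives a related bound that also needs only irreducibility.

We use the Azuma–Hoeffding inequality (Hoeffding 1963; Azuma 1967): a sum $M$ of at most $n$ martingale differences, each bounded in absolute value by $b$, satisfies $\mathbb P[|M|>x]\le2e^{-x^2/(2nb^2)}$ for $x>0$. We also use that $O_{\mathbb P}(n^{-1/2})$ is closed under finite linear combinations, by the union bound in the proof of Theorem 1.

**Joint frequencies.** Let $V_i:=(S_{i-1},A_i,Z_i)$, and let $\nu_n$ be the empirical distribution of $V_1,\dots,V_n$. Fix $B\subseteq\mathcal S\times\mathcal A\times\mathcal Z$ and put
$$g(s):=\mathbb P[V_1\in B\mid S_0=s]-\nu(B).$$
By (2), $\sum_sd(s)g(s)=0$.

The left kernel of $I-P$ is spanned by $d$. Indeed, if $wP=w$, then for small $\epsilon>0$ the vector $d+\epsilon w$ is positive and invariant, and so is a multiple of $d$. Hence $g$ lies in the range of $I-P$, say $g=h-Ph$. Define
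$$G_i:=\mathbf 1[V_i\in B]-\nu(B)+h(S_i)-h(S_{i-1}),\qquad |G_i|\le b:=1+2\|h\|_\infty .$$

Let $\mathcal F_t$ be generated by $S_0,Y_1,\dots,Y_t$. Then $G_i$ is $\mathcal F_{i+m-1}$-measurable, and
$$\mathbb E[G_i\mid\mathcal F_{i-1}]=(g+Ph-h)(S_{i-1})=0 .$$
So for each $j\in\{1,\dots,m\}$, the terms $G_j,G_{j+m},G_{j+2m},\dots$ are martingale differences. Telescoping gives
$$\nu_n(B)-\nu(B)=\frac{h(S_0)-h(S_n)}n+\sum_{j=1}^m\ \frac1n\sum_{\substack{i\le n\\ i\equiv j\ (\mathrm{mod}\ m)}}G_i .$$
The first term is at most $b/n$ in absolute value. By Azuma–Hoeffding, each of the other $m$ terms satisfies Definition 1 with $c=2b^2$. Therefore $\nu_n(B)-\nu(B)\in O_{\mathbb P}(n^{-1/2})$.

**Conditional frequencies.** Each model error has the form $|\rho-\nu(B)/\nu(B')|$, where $B\subseteq B'$, $\nu(B')>0$, and $\rho\in[0,1]$ satisfies $\nu_n(B)-\rho\,\nu_n(B')=0$. This identity holds even when $\nu_n(B')=0$. Subtracting it from $\nu(B)-\rho\,\nu(B')$, as in Lemma 2, gives
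$$\nu(B')\,\Big|\rho-\frac{\nu(B)}{\nu(B')}\Big|\le|\nu_n(B)-\nu(B)|+|\nu_n(B')-\nu(B')| .$$
The right-hand side is in $O_{\mathbb P}(n^{-1/2})$, which completes the proof. $\square$
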